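# A Short Proof of the Cluster Decomposition for Inverter-Based Microgrids with Uniform R/X and Droop Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of the cluster decomposition theorem of Gorbunov, Vorobev and Peng is given. The theorem concerns the linearized fifth-order model of a microgrid with a common $R/X$ ratio, droop ratio and filter time constant. It expresses the modes through the eigenvalues of the droop-weighted susceptance matrix. The proof rescales the currents, diagonalizes that matrix, and evaluates one scalar $2\times2$ determinant. It also gives multiplicities and mode shapes, and corrects a time constant in the printed formula. Separately, the stability threshold asserted alongside the theorem is proved under an explicit inequality on the parameters, and an example shows that it can fail otherwise.

## I. Introduction

Droop-controlled inverters joined by short lines can oscillate against each other and destabilize a microgrid. The groups responsible were named *critical clusters* in [4]. Gorbunov, Vorobev and Peng [1, Theorem IV.2] made this notion exact for networks with uniform $R/X$ and droop ratios. They showed that each eigenvalue of a weighted susceptance matrix determines five modes through a single quintic equation.

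The proof in [1] first eliminates all states except the angles. This produces a matrix polynomial eigenvalue problem, into which the network eigenvectors are then inserted. The conference version [2] takes the same route and leaves the elimination to the reader. The later paper [3] quotes the result. I know of no other proof for this model.

Decoupling a network along the eigenvectors of its coupling matrix is a standard device [5], [6]. It has been combined with scaling by device ratings in [7], [8], and used to split converter networks into infinite-bus systems in [8], [9]. I borrow this device. The simplification comes from applying it to the state equations before anything is eliminated.

The contributions are as follows:

1. The decomposition theorem is proved under its original hypotheses, with no auxiliary lemma and no matrix polynomial. The same argument gives multiplicities, mode shapes and the two-bus equivalents.
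2. The critical value $\mu_{cr}$, whose existence is asserted without proof in [1], is shown to exist under inequality (6) below. An example shows that some restriction is necessary. The first contribution does not rely on this one.

## II. Problem Statement

Consider two identical inverters joined by a line. The sums of their states evolve like an isolated inverter. The differences evolve like one inverter tied to an infinite bus through half of the line. No transfer function is needed to see this, since adding and subtracting the state equations is enough.

The task is to do the same for an arbitrary network with unequal droop gains. The obstacle is that the droop matrices need not commute with the susceptance matrix. It disappears once each current is multiplied by the frequency droop gain of its inverter.

## III. Modeling Approach

For $v$ inverters, the linearized electromagnetic model [1, eq. (7)] is

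$$
\begin{aligned}
\dot{\boldsymbol\theta}&=\boldsymbol\omega,\\
\tau\dot{\boldsymbol\omega}&=-\boldsymbol\omega-\omega_0M\boldsymbol I_d,\\
\tau\dot{\boldsymbol V}&=-\boldsymbol V+N\boldsymbol I_q,\\
\tau_0\dot{\boldsymbol I}_d&=\mathcal B\boldsymbol V-\rho\boldsymbol I_d+\boldsymbol I_q,\\
\tau_0\dot{\boldsymbol I}_q&=\mathcal B\boldsymbol\theta-\boldsymbol I_d-\rho\boldsymbol I_q .
\end{aligned}\tag{1}
$$

The five vectors in $\mathbb R^v$ are the deviations of the angles, frequencies, voltages and nodal $dq$ currents. The scalars are the filter time constant $\tau>0$, the nominal frequency $\omega_0=1/\tau_0>0$, and the common $R/X$ ratio $\rho\ge0$. The positive diagonal matrices $M$ and $N$ contain the frequency and voltage droop gains. The matrix $\mathcal B$ is the network Laplacian with line weights $1/X^{ij}$, possibly Kron-reduced. Section IV uses only that it is real and symmetric.

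The case $v=1$, $\mathcal B=1/X$ describes an inverter tied to an infinite bus through a line of reactance $X$. This is called a *two-bus system*.

Write (1) as $\dot{\boldsymbol x}=A\boldsymbol x$, and let $\mathbf 1$ denote the identity matrix. With $g=1+\tau s$ and $h=\rho+\tau_0s$, define

$$
p(s,\mu)=\tau_0k\,s\,g^2(h^2+1)+g\,(k+\tau_0s)\,\mu+\mu^2 . \tag{2}
$$

## IV. Eigenmodes Decomposition

**Theorem IV.1.** *Suppose that $M=kN$ in (1), with $k>0$. Let $\mu_1,\dots,\mu_v$ be the eigenvalues of $C=M\mathcal B$. Then*

$$
\det(s\mathbf 1-A)=\prod_{i=1}^{v}\frac{p(s,\mu_i)}{k\tau^2\tau_0^3}. \tag{3}
$$

*Thus the eigenvalues of (1), counted with multiplicity, are exactly the roots $\lambda$ of the $v$ quintic equations $p(\lambda,\mu_i)=0$.*

*Proof.* Put $\boldsymbol J_d=M\boldsymbol I_d$ and $\boldsymbol J_q=M\boldsymbol I_q$, and multiply the last two equations of (1) by $M$. This replaces $(M,N,\mathcal B)$ by $(\mathbf 1,k^{-1}\mathbf 1,C)$.

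The matrix $C$ is similar to the symmetric matrix $M^{1/2}\mathcal BM^{1/2}$, so it has a real eigenbasis $\boldsymbol\psi_1,\dots,\boldsymbol\psi_v$. Expand all five state vectors in this basis. The system splits into $v$ independent copies of the scalar system

$$
\begin{gathered}
\dot\theta=\omega,\qquad \tau\dot\omega=-\omega-\omega_0J_d,\qquad \tau\dot V=-V+J_q/k,\\
\tau_0\dot J_d=\mu V-\rho J_d+J_q,\qquad \tau_0\dot J_q=\mu\theta-J_d-\rho J_q,
\end{gathered}\tag{4}
$$

one for each $\mu=\mu_i$.

To find the characteristic polynomial of (4), replace $d/dt$ by $s$. The first three equations give

$$
\omega=s\theta,\qquad J_d=-\tau_0sg\,\theta,\qquad J_q=kg\,V .
$$

The fifth and fourth equations then read

$$
\begin{bmatrix}\mu+\tau_0sg&-kgh\\ \tau_0sgh&\mu+kg\end{bmatrix}
\begin{pmatrix}\theta\\V\end{pmatrix}=0, \tag{5}
$$

and the determinant of this matrix is $p(s,\mu)$. The three substitutions are steps of Gaussian elimination whose pivots are, up to sign, the constants $1$, $\omega_0$ and $1/k$. Hence $p(s,\mu)$ is a constant multiple of the characteristic polynomial of (4). Dividing by its leading coefficient $k\tau^2\tau_0^3$ and multiplying over $i$ gives (3). ∎

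**Remark (clusters and mode shapes).** System (4) is itself a two-bus system, with droop gains $1$ and $1/k$ and with $1/X=\mu_i$. The microgrid is therefore equivalent to $v$ such systems under a constant change of variables. In particular, each root of $p(\cdot,\mu_i)$ has an eigenvector in which $\boldsymbol\theta$, $\boldsymbol\omega$, $\boldsymbol V$, $M\boldsymbol I_d$ and $M\boldsymbol I_q$ are all multiples of $\boldsymbol\psi_i$.

**Remark (the printed formula).** In [1, eq. (12)], the two explicit factors $\tau_0$ of (2) appear as $\tau$. For model (1) they must be $\tau_0$. Indeed, the two polynomials have the same constant term $\mu(k+\mu)$, but their leading coefficients differ by the factor $\tau/\tau_0$. Their roots therefore differ whenever $\mu>0$ and $\tau\ne\tau_0$.

The discrepancy is only one of normalization. In the proof, these two factors arise as the reciprocal of the coefficient $\omega_0$ in the frequency equation. If that coefficient is replaced by $1/\tau$, the same proof gives the formula exactly as printed in [1]. If it is replaced by $1$, the proof gives [2, eq. (14)].

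### A. Comparison with the earlier proof

The work in [1] lies in its Lemma IV.1. That lemma eliminates the currents from a block system and then eliminates the voltages by dividing by $gh$. It next expands a product of noncommuting matrix factors and clears the denominator. The result is a matrix polynomial, which the theorem specializes to $M=kN$ and evaluates on the eigenvectors of $C$.

None of these matrix operations occurs above. The only calculation left is the determinant of (5), a scalar counterpart of [1, eq. (9)].

The change of order also removes exceptional cases. Division by $gh$ is invalid at $s=-1/\tau$, and this point is an eigenvalue of (1) for every Laplacian $\mathcal B$. One of its eigenvectors is a uniform voltage deviation with $\boldsymbol\theta=0$, which an equation in $\boldsymbol\theta$ alone does not detect. On the earlier route, such points and the count of multiplicities need a further argument. Here nothing that depends on $s$ is inverted, so (3) covers them at once.

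## V. Stability Margins

After the theorem, [1] asserts that a cluster is stable below a critical value of $\mu$ and unstable above it. In [2] this is supported by a root-locus plot. The assertion is separate from Theorem IV.1, and Section VI shows that it needs a hypothesis. The following one suffices. Put $T=\tau/\tau_0$.

**Theorem V.1.** *Suppose that*

$$
\sqrt{8\rho}\ \ge\ k^{-1/2}+T^{-1/2}. \tag{6}
$$

*Then there is a number $\mu_{cr}>0$, depending only on $\rho$, $k$ and $T$, with the following properties. For $0<\mu<\mu_{cr}$, all roots of $p(\cdot,\mu)$ have negative real part. For $\mu=\mu_{cr}$, there is a root on the imaginary axis. For $\mu>\mu_{cr}$, exactly two roots have positive real part.*

*Proof.* In the variable $z=\tau_0s$, polynomial (2) is

$$
P(z)=kz(1+Tz)^2\big[(\rho+z)^2+1\big]+(1+Tz)(k+z)\mu+\mu^2 .
$$

We first show that at most one $\mu>0$ admits a root $z=jy$ with $y$ real. Such a root has $y\neq0$, because $P(0)>0$. Put $u=T\mu/(1+T^2y^2)>0$, so that $\mu/(1+jTy)=u/T-juy$. The real and imaginary parts of $P(jy)/(1+jTy)^2=0$ give, respectively,

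$$
T^2y^2\,b(u)=u+kT,\qquad kTy^2=(u+kT)\,a(u),
$$

where

$$
a(u)=1-u+\frac{kT\rho^2-u^2}{u+kT},\qquad b(u)=u-1+\frac{2k\rho}{u}.
$$

By the arithmetic–geometric mean inequality and (6), $b\ge\sqrt{8k\rho}-1\ge\sqrt{k/T}$ on $u>0$. Eliminating $y^2$ yields

$$
a(u)-\frac{k}{T\,b(u)}=0,\qquad \mu=\frac uT\left(1+\frac{u+kT}{b(u)}\right). \tag{7}
$$

On $u>0$ we have $b'<1$ and

$$
a'=-1-\frac{u^2+2kTu+kT\rho^2}{(u+kT)^2}<-1 .
$$

The left side of the first equation in (7) therefore has derivative $a'+kb'/(Tb^2)<0$. So there is at most one admissible $u$, and hence at most one $\mu$.

Next consider the two ends of the range. At $\mu=0$ the roots of $P$ are $-1/T$ (twice), $-\rho\pm j$ and $0$, where $\rho>0$ by (6). The simple root $0$ moves with velocity $dz/d\mu=-1/(1+\rho^2)$. Thus all five roots have negative real part for small $\mu>0$.

As $\mu\to\infty$, the polynomial $\mu^{-2}P(\mu^{2/5}w)$ tends coefficientwise to $kT^2w^5+1$. This limit has two roots in the open right half-plane and three in the open left half-plane.

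The leading coefficient of $P$ is fixed, so its roots depend continuously on $\mu$. The number in the right half-plane can change only when a root lies on the imaginary axis. It therefore changes exactly once, from zero to two. ∎

Consider a connected network that satisfies $M=kN$ and (6). The matrix $C$ has one zero eigenvalue, and the others are positive. The zero eigenvalue contributes the neutral mode that shifts all angles equally, together with four stable modes. By the two theorems, all modes except this shift decay if and only if $\max_i\mu_i<\mu_{cr}$.

## VI. Numerical Validation

The unique positive solution of (7) gives $\mu_{cr}$, which allows a check of (2) against published values. Take $T=10$, as in [3]. Both cases below satisfy (6).

| $\rho$ | $k$ | $u$ | $\mu_{cr}$ from (7) | Reported value |
|---|---|---|---|---|
| 1.3 | 0.3 | 1.554 | 0.826 | 0.826 in [3] |
| 1.4 | 3 | 2.546 | 1.964 | 1.97 in [1], which does not list $\tau$ |

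Condition (6) cannot simply be dropped. Take a mainly inductive network with a slow filter: $\rho=0.1$, $k=1$ and $T=100$. Then

$$
P(z)=10^4z^5+2200z^4+10141z^3+(202.2+100\mu)z^2+(1.01+101\mu)z+\mu+\mu^2 .
$$

By Routh's criterion [10], if the first column of the Routh array has no zero entry, then no root lies on the imaginary axis, and the sign changes in that column count the roots in the right half-plane. The entries, rounded to one decimal place, are:

| $\mu$ | $z^5$ | $z^4$ | $z^3$ | $z^2$ | $z^1$ | $z^0$ |
|---|---|---|---|---|---|---|
| 10 | 10000 | 2200 | 4676.5 | 961.8 | −23.8 | 110 |
| 18 | 10000 | 2200 | 1040.1 | 1442.8 | 17.9 | 342 |

The cluster is unstable at $\mu=10$ and stable at $\mu=18$, so no single threshold exists for these parameters. For the two inverters of Section II, with frequency droop gain $m$, the nonzero eigenvalue is $\mu=2m/X$. Shortening the line can then restore stability. These parameters lie outside the practical range studied in [3].

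## VII. Conclusion

With uniform $R/X$ ratio, droop ratio and filter time constant, rescaling the currents leaves a single coupling matrix in the microgrid model. Its eigenbasis separates the model into two-bus systems, and one $2\times2$ determinant gives their modes. This proves the decomposition theorem of [1] in full, with its time constant corrected. The associated threshold test is valid under (6), which is sufficient and is not claimed to be necessary. For other parameters, stability can still be decided from the $v$ quintics in (3).
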